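# Read Validation without Real-Time Order in Disjoint-Access Parallel Transactional Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transactional memory (TM) should keep even doomed transactions from seeing inconsistent data. Kuznetsov and Ravi showed that this takes quadratic time in opaque, disjoint-access parallel TMs with invisible reads. Their proof depends on the real-time order between unrelated updates. We determine how much of the cost remains if live transactions need only respect causality.

We consider deterministic, strictly serializable, weakly disjoint-access parallel TMs with invisible reads, in which a transaction running alone commits. With $n$ processes and $N$ data items, respecting causality can force a read-only transaction on $m$ items to exchange
$$\Omega\big(m\cdot\min\{m,\;n+\sqrt N\}\big)$$
bits with the shared memory. This holds however large the base objects are and however much work the updaters do.

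We match the bound with a progressive, virtual world consistent TM, up to a factor logarithmic in $n$, $N$ and the length of the execution. This TM uses large base objects that answer read-only queries. A variant using only word-size reads, writes and compare-and-swap takes $O(m\cdot\min\{m,\sqrt{nN}\})$ steps. Under opacity, in contrast, three processes already force $\Omega(m^2)$ bits.

## 1 Introduction

A transactional memory runs blocks of reads and writes speculatively and makes the successful blocks look atomic. *Strict serializability* constrains only the transactions that commit. A transaction that will later abort may therefore run on an impossible state, and crash or loop before the TM intervenes.

*Opacity* [13] prevents this by placing all transactions, committed or not, in one serial order that respects real time. *Virtual world consistency* (VWC) [14] asks for less. A live transaction must be consistent only with its *causal past*, the committed transactions from which information has reached it.

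Two design goals make these guarantees expensive. *Invisible reads* forbid a reader to announce itself, and *disjoint-access parallelism* (DAP) rules out a global clock. The usual remedy is to re-read all earlier items after each new read. Kuznetsov and Ravi [16] proved that the resulting $\Omega(m^2)$ steps for $m$ reads are necessary under opacity, even for weak forms of both goals.

In their execution, the reader must notice an update merely because it finished before another, unrelated update began. VWC permits the reader to miss such an update. Indeed, if base objects are unbounded, one step can fetch the entire causal past of a value. This hides the work inside a step, so we count the *bits* that a reader exchanges with the memory. For TMs built from machine words, bits and steps differ by at most the word length.

Our first result (Section 4) is that causality alone forces $\Omega(m\cdot\min\{m,n+\sqrt N\})$ bits. We assume a deterministic, strictly serializable, weak DAP implementation with invisible reads and sequential progress. The term $n$ arises because processes that learn the same facts through invisible reads cannot know that they agree. A reader must check each of them separately.

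With only the *weak* invisible reads of [16], we obtain $\Omega(m\cdot\min\{m,\sqrt{n+N}\})$ bits. In particular, for word-based TMs with two processes and $N\ge m^{2+\varepsilon}$ items, the $\Omega(m^2)$ step bound of [16] holds with causality in place of opacity. For opacity itself, we prove $\Omega(m^2)$ bits whenever $n\ge3$ and $N\ge m$.

Our second result (Section 5) is a progressive VWC implementation that matches the first bound up to the word length. It uses the generic primitives that the model of [16] allows, and its updaters write large records. A variant with ordinary primitives takes $O(m\cdot\min\{m,\sqrt{nN}\})$ steps per read-only transaction.

The table gives the worst-case bit cost of a read-only transaction under weak DAP, invisible reads and sequential progress. It omits logarithmic factors and assumes executions of polynomial length.

| Correctness condition | Cost |
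|---|---|
| Strict serializability | $O(m)$ |
| VWC | $\Theta(m\cdot\min\{m,\,n+\sqrt N\})$ |
| Opacity, $n=2$ | $\Theta(m\cdot\min\{m,\sqrt N\})$ |
| Opacity, $n\ge3$ | $\Theta(m^2)$ |

For a scan of the whole memory, giving up real-time order thus lowers the cost from $m^2$ to $m^{3/2}$ when $3\le n\le\sqrt m$. The gain disappears as $n$ grows to $m$.

## 2 Model

We use the model of [16] and add a cost measure.

**TM interface.** There are $n\ge2$ asynchronous processes and $N$ data items, called *t-objects*. The t-objects are named $1,\dots,N$ and hold integers, initially $0$. Each process runs one transaction at a time. A transaction is identified by its process and a local sequence number.

A transaction invokes t-reads, t-writes and finally $\mathit{tryC}$. Any of these *t-operations* may abort it. Its *data set* is the union of its read set $\mathit{Rset}$ and its write set $\mathit{Wset}$, and is not known in advance. An *increment* of $X$ is a transaction that reads $X$ and writes back the value plus one.

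**Implementations.** Processes run deterministic algorithms that apply read-modify-write *primitives* to *base objects*. A primitive is *trivial* if it never changes the object. An *event*, or step, consists of a base object, a primitive with its arguments, and a response. Executions also record the invocations and responses of t-operations. Local computation and local memory are free.

**Executions and contention.** A configuration is *t-quiescent* if every transaction started so far has committed or aborted. An execution is *t-sequential* if its transactions do not overlap. If a fragment $\alpha$ is applicable at configuration $C$, then $C\alpha$ denotes the resulting configuration.

A fragment *modifies* a base object if it applies a nontrivial primitive to it. Two events *contend* if they access the same base object and at least one is nontrivial. Two fragments contend if an event of one contends with an event of the other. Two non-contending fragments of different processes, both applicable at $C$, can be run in either order with the same responses and the same final configuration.

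**Bit cost.** An implementation comes with an arbitrary prefix-free encoding of its events by nonempty binary strings. The *cost* of a sequence of events is the total length of their codes. Fewer than $2^{b+1}$ sequences have cost at most $b$, and each has at most $b$ events. Logarithms are binary.

In an execution with $L$ t-operations, a *word* is $O(\log(nNL))$ bits. We assume that the values of t-objects fit in a word. An implementation is *word-based* if every event is encoded in a word.

## 3 TM classes

**TM-correctness.** A sequence of transactions is *legal* if every successful t-read returns the latest value written by an earlier committed transaction or by its own transaction. A TM is *strictly serializable* if, in every execution, the committed transactions have a legal order that respects real time. Transactions with a pending $\mathit{tryC}$ may be counted as committed. The TM is *opaque* if there is such an order of all transactions.

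To speak of the transaction that a t-read *reads from*, we assume that the values written to a t-object are distinct. This is true in our lower-bound executions, and our algorithm tags each value with its writer. Initial values come from a fictitious transaction that precedes all others.

The *causal order* $\to$ is the least transitive relation such that $U\to T$ whenever $U$ is committed and either $T$ reads from $U$ or $T$ is a later transaction of the same process. The *causal past* of $T$ is $\{U:U\to T\}$.

**Definition.** Let $M$ be strictly serializable.

- $M$ is *causally safe* if no transaction $T$, committed or not, reads a t-object $X$ from $U$ while some $U'$ with $U\to U'\to T$ writes $X$.
- $M$ is *VWC* if the causal past of every transaction $T$ has an order extending $\to$ that, followed by the successful t-operations of $T$, is legal.

The second condition is that of [14], with real-time order kept among committed transactions. Opacity implies VWC, and VWC implies causal safety.

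**TM-progress.** *Sequential progress* means that a transaction running alone from a t-quiescent configuration commits in finitely many steps. A TM is *progressive* if a transaction aborts only when it shares a t-object with a concurrent transaction and one of the two writes it.

**Invisible reads.** With *invisible reads*, read-only transactions apply only trivial primitives. With *weak invisible reads*, the t-reads of a transaction that is concurrent with no other apply only trivial primitives. The second notion does not restrict $\mathit{tryC}$.

**Disjoint-access parallelism.** Given transactions $T$ and $T'$, join two t-objects if both lie in the data set of $T$, of $T'$, or of a transaction concurrent with one of them. A TM is *weak DAP* if $T$ and $T'$ can be simultaneously poised to apply contending events only when their data sets intersect or are connected in this graph.

We need the following form of a lemma of Attiya, Hillel and Milani [2].

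**Lemma 1.** *Let $C$ be a reachable t-quiescent configuration of a weak DAP TM. Let $\alpha$ and $\beta$ be applicable at $C$, use disjoint sets of processes, and access disjoint sets of t-objects. Then $\alpha$ and $\beta$ do not contend.*

*Proof.* Otherwise, let $e$ be the first event of $\alpha$ that contends with some event $e'$ of $\beta$. Let $\alpha'$ and $\beta'$ be the prefixes preceding $e$ and $e'$. They do not contend, so $\alpha'\beta'$ is applicable at $C$. After it, two transactions are poised to apply contending events. Every transaction concurrent with either of them belongs to $\alpha'$ or $\beta'$. Their data sets are therefore disjoint and not connected, contradicting weak DAP. ∎

## 4 Bit complexity of sequential TMs

Throughout this section, $M$ is strictly serializable and weak DAP, provides sequential progress, and uses invisible or weak invisible reads.

We reserve one process for a single read-only transaction $T$. A *plan* is a sequence of items, each either a t-read by $T$ of a new t-object or a whole transaction of another process. We execute the items one at a time. A plan is *harmless* if no transaction accesses a t-object that $T$ has already read.

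The next lemma extends Lemma 2 of [16].

**Lemma 2.** *In the execution of a harmless plan, all other transactions commit. Every t-read of $T$ returns the latest value and applies only trivial primitives. If $\pi$ is the part of the execution performed by $T$ and $\omega$ is the rest, then $\omega\pi$ is an execution ending in the same configuration.*

*Proof.* We use induction on the plan. Suppose that the next item is a t-read. In $\omega\pi$, transaction $T$ runs alone from a t-quiescent configuration. The t-read therefore succeeds and applies only trivial primitives. Since $T$ could commit next, strict serializability forces it to return the latest value.

Suppose that the next item is a transaction, and let $\sigma$ be its solo run after $\omega$. It commits. By Lemma 1, $\sigma$ and $\pi$ do not contend, so $\omega\pi\sigma$ and $\omega\sigma\pi$ end in the same configuration. ∎

Since $T$ leaves no trace, any further transactions run as they would without $T$, even if they are not harmless. Run one at a time, they commit and read the latest values.

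**Rounds.** Fix a harmless plan, and let $C$ be the t-quiescent configuration after its part $\omega$. Among the t-objects that $T$ has not read, choose a *pool* $Y$ and further t-objects $Z_1,\dots,Z_k$. A *round* is a harmless extension of the following form.

1. $T$ reads a $k$-element set $R\subseteq Y$, in increasing order.
2. For $i=1,\dots,k$, other processes run *stage* $i$, which ends with an increment of $Z_i$. Then $T$ reads $Z_i$.

Let $\pi_i$ be the sequence of events of the t-read of $Z_i$. For an integer $K\ge2$, call a random round *$(k,K)$-hard* if
$$\Pr[\operatorname{cost}(\pi_i)\le b]\le 2\cdot6^b\,K^{-k}\qquad\text{for all } i\le k \text{ and } b\ge0 .$$

We repeatedly use the following *substitution argument*. Suppose that two rounds have the same $\pi_i$. Alter stage $i$ of the first round so that each base object accessed in $\pi_i$ ends in a state that it has after stage $i$ of one of the two rounds. All events of $\pi_i$ are trivial, so each gets the same response as before. Hence $T$ again performs $\pi_i$ and returns the value that it returned in the first round.

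We begin with the construction that uses many processes.

**Lemma 3.** *Let $M$ be causally safe and $|Y|=Kk$. There is a $(k,K)$-hard round if*

*(a) $M$ uses invisible reads and $n\ge Kk+k+1$, or*

*(b) $n\ge Kk(k+1)+1$.*

*Proof.* For each $y\in Y$ we define a fragment $\beta_y$ starting at $C$. For nonempty $G\subseteq Y$, let $\beta_G$ be the concatenation of the $\beta_y$ with $y\in G$. For $j\le k$ we define a fragment $\gamma_j(G)$ starting at $C\beta_G$. All processes named below are distinct.

In case (a), $\beta_y$ is an increment of $y$ by process $p_y$. In $\gamma_j(G)$, process $q_j$ reads all of $G$ in a read-only transaction and then increments $Z_j$ in a second transaction.

In case (b), $\beta_y$ is an increment of $y$ by $p_y$, after which each of $q_{y,1},\dots,q_{y,k}$ reads $y$ in a read-only transaction. In $\gamma_j(G)$, each $q_{y,j}$ with $y\in G$ increments $Z_j$, in increasing order of $y$.

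In both cases, the increment of every $y\in G$ causally precedes the last increment in $\gamma_j(G)$. We claim the following.

- **(P1)** $\beta_y$ and $\beta_{y'}$ do not contend for $y\ne y'$.
- **(P2)** $\gamma_j(G)$ and $\beta_y$ do not contend for $y\notin G$.
- **(P3)** $\gamma_j(G)$ and $\gamma_{j'}(G')$ do not contend for $j\ne j'$.

Property (P1) is Lemma 1 at $C$. It shows that $\beta_G$ is applicable in any order. Property (P2) is Lemma 1 at $C\beta_G$.

By (P1) and (P2), both fragments in (P3) are applicable at $C^*=C\beta_{G\cup G'}$. In case (b), Lemma 1 applies there directly. In case (a), write $\gamma_j(G)=\lambda\rho$, where $\lambda$ is the read-only transaction. Since $\lambda$ modifies nothing, both $\rho$ and $\gamma_{j'}(G')$ are applicable at $C^*\lambda$, and by Lemma 1 they do not contend. Symmetrically, the increment in $\gamma_{j'}(G')$ does not contend with $\gamma_j(G)$. All nontrivial events lie in the two increments, so (P3) follows.

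Choose $R$ uniformly among the $k$-subsets of $Y$, and put $G=Y\setminus R$. Stage 1 is $\beta_G\gamma_1(G)$, and stage $i>1$ is $\gamma_i(G)$.

Fix $i$. Label an event of $\pi_i$ *current* if $\gamma_i(G)$ modifies its base object, *earlier* if some $\gamma_j(G)$ with $j<i$ does, and *plain* otherwise. By (P3), the labels are exclusive. We show that the labelled sequence determines $R$.

Suppose that $R\ne R'$ give the same labelled sequence, and put $G'=Y\setminus R'$. In the round for $R$, replace $\gamma_i(G)$ by
$$\beta_{G'\setminus G}\;\gamma_i(G').$$
By (P1)–(P3), this fragment is applicable. Consider a base object accessed in $\pi_i$.

- If its label is *current*, then $\gamma_i(G')$ modifies it. By (P2) and (P3), any other fragment that modifies it is a $\beta_y$ with $y\in G'$. Its state is as in the round for $R'$.
- If its label is *earlier*, then some $\gamma_j(G)$ with $j<i$ modifies it. Any other fragment that modifies it is a $\beta_y$ with $y\in G$. Its state is as in the round for $R$.
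- If its label is *plain*, then no $\gamma$-fragment modifies it up to stage $i$ in any of the three executions. By (P1), at most one $\beta_y$ does. If there is such a $y$ and $y\in G'$, its state is as in the round for $R'$. Otherwise it is as in the round for $R$.

By the substitution argument, $T$ returns the same value of $Z_i$ as in the round for $R$. Since $|G|=|G'|$, this is the value written last by $\gamma_i(G')$.

Take $y\in R\setminus R'$, so that $y\in G'\setminus G$. The increment of $y$ reads and overwrites the value that $T$ read. It also causally precedes $T$. This contradicts causal safety.

There are at most $2^{b+1}3^b$ labelled sequences of cost at most $b$, and $\binom{Kk}{k}\ge K^k$ choices of $R$. So the round is hard. ∎

The next construction needs only one updating process, but a larger pool.

**Lemma 4.** *If $M$ is causally safe and $|Y|=Kk(k+1)$, there is a $(k,K)$-hard round.*

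*Proof.* Split $Y$ into $k$ blocks of size $B=K(k+1)$, and put $\theta=1/(k+1)$. Form $R$ by choosing one element of each block uniformly and independently. For each $j\le k$, form $D_j$ by including each element of $Y\setminus R$ independently with probability $\theta$. In stage $j$, a fixed process increments the elements of $D_j$ in increasing order and then increments $Z_j$.

Fix $i$, the sets $D_1,\dots,D_{i-1}$, and a sequence of events $\tau$. Let $S$ be the set of possible pairs $(R,D_i)$ for which $\pi_i=\tau$.

If $(R,D)$ and $(R',D')$ are in $S$, then $R\cap D'=\emptyset$. To see this, use $D'$ in stage $i$ of the first round. The shared memory is then exactly as in the second round, so $T$ returns the new value of $Z_i$. An increment of $y\in R\cap D'$ would read and overwrite the value that $T$ read, and would causally precede $T$.

Let $A_\ell$ be the set of elements of block $\ell$ that occur in the first component of some pair in $S$. Every $(R,D)\in S$ then satisfies $R\subseteq\bigcup_\ell A_\ell$ and $D\cap\bigcup_\ell A_\ell=\emptyset$.

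Let $\nu$ be the distribution in which the $D_j$ are sampled from all of $Y$, independently of $R$. Since $a(1-\theta)^a\le1/(e\theta)$ for all $a\ge0$,
$$\nu(S\mid D_1,\dots,D_{i-1})\le\prod_{\ell=1}^k\frac{|A_\ell|}{B}(1-\theta)^{|A_\ell|}\le(e\theta B)^{-k}=(eK)^{-k}.$$

The actual distribution of $(R,D_1,\dots,D_i)$ is $\nu$ conditioned on $R$ avoiding $D_1,\dots,D_i$. For every $R$, this condition has probability $(1-\theta)^{ki}\ge e^{-k}$. Summing over all $\tau$ of cost at most $b$ and averaging over $D_1,\dots,D_{i-1}$ gives
$$\Pr[\operatorname{cost}(\pi_i)\le b]\le e^k\,2^{b+1}(eK)^{-k}=2^{b+1}K^{-k}.\qquad∎$$

Under opacity, a small pool and three processes suffice. The proof adapts the execution of [16].

**Lemma 5.** *If $M$ is opaque, $n\ge3$ and $|Y|=Kk$, there is a $(k,K)$-hard round.*

*Proof.* Choose $R$ uniformly among the $k$-subsets of $Y$. Stage $i$ is an increment $\sigma_i$ of $Z_i$ by a fixed process. For $y\in Y$, let $\beta_y$ be an increment of $y$ by a third process, starting at $C$. We claim that $y\in R$ if and only if $\pi_i$ accesses a base object that $\beta_y$ modifies.

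Let $y\notin R$, and let $\pi$ be the whole run of $T$ through its t-read of $Z_i$. By Lemma 2, $\sigma_1\cdots\sigma_i\pi$ is applicable at $C$. By Lemma 1, it does not contend with $\beta_y$.

Let $y\in R$, and suppose that $\pi_i$ accesses no object modified by $\beta_y$. By Lemma 1, $\beta_y$ does not contend with $\sigma_1\cdots\sigma_i$, so we can insert it just before $\sigma_i$. Then $T$ still returns the new value of $Z_i$. An opaque order must put $T$ before $\beta_y$, since $T$ read the old value of $y$. It must also put $\beta_y$ before $\sigma_i$ and $\sigma_i$ before $T$, which is impossible.

Thus $\pi_i$ determines $R$, and $\Pr[\operatorname{cost}(\pi_i)\le b]\le2^{b+1}K^{-k}$. ∎

**Theorem 6.** *Let $M$ be a weak DAP TM with sequential progress, and let $2^{16}\le m\le N$. Suppose that one of the following holds.*

1. *$M$ is causally safe and uses invisible reads, and $Q=\min\{N,\,n+\sqrt N\}$.*
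2. *$M$ is causally safe and uses weak invisible reads, and $Q=\min\{N,\sqrt{n+N}\}$.*
3. *$M$ is opaque and uses invisible or weak invisible reads, $n\ge3$, and $Q=N$.*

*Put $\mu=\min\{m,Q\}$. Then $M$ has a t-sequential execution with $O(N^2)$ t-operations in which a read-only transaction with $m$ t-reads has cost*
$$\Omega\big(m\,\mu\log(2Q/\mu)\big).$$

*Proof.* Changing $Q$ by a constant factor changes the bound by at most a constant factor. In case 1 we may therefore replace $Q$ by the larger of $\min\{n,N\}$ and $\sqrt N$. In case 2 we may replace it by the larger of $\min\{\sqrt n,N\}$ and $\sqrt N$. In all cases $256\le Q\le N$. Put
$$k=\lfloor\min\{m/4,\;Q/256\}\rfloor,\qquad K=\lfloor Q/(4k)\rfloor\ge64 .$$
Then $Kk+k+1\le Q/2$ and $Kk(k+1)+k\le Q^2/2$. So, as long as $N/2$ t-objects remain unread, there are enough processes and t-objects for a $(k,K)$-hard round. It is given by:

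- Lemma 3(a), if $Q=\min\{n,N\}$ in case 1;
- Lemma 3(b), if $Q=\min\{\sqrt n,N\}$ in case 2;
- Lemma 4, if $Q=\sqrt N$;
- Lemma 5, in case 3.

Take $b=\frac13k\log K-1$, which is at least $\frac16k\log K$. Then $2\cdot6^bK^{-k}\le2\cdot8^bK^{-k}=\frac14$. Each $\pi_i$ therefore has expected cost at least $\frac18k\log K$, and some outcome of the round costs $T$ at least $\frac18k^2\log K$.

Starting from the empty plan, append $\lfloor m/(4k)\rfloor\ge m/(8k)$ such outcomes. They use at most $m/2\le N/2$ t-reads, so each round is available when needed. Their total cost is at least $\frac1{64}mk\log K$. This is the claimed bound, since $k\ge\mu/512$ and $K\ge\max\{64,\lfloor Q/\mu\rfloor\}$.

Finally, add t-reads until $T$ has performed $m$, pass to the execution $\omega\pi$ of Lemma 2, and let $T$ commit. Each round has $O(kN)$ t-operations, so the execution has $O(N^2)$. ∎

**Corollary 7.** *Suppose in addition that $M$ is word-based and $n\le N^{O(1)}$. Then the transaction takes $\Omega(m\mu/\log N)$ steps. If $m\le Q^{1-\varepsilon}$ for a fixed $\varepsilon>0$, it takes $\Omega(m^2)$ steps.*

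*Proof.* Each event costs $O(\log N)$ bits. If $m\le Q^{1-\varepsilon}$, then $\mu=m$ and $\log(2Q/m)\ge\varepsilon\log Q\ge\frac\varepsilon2\log N$. ∎

## 5 A matching progressive TM

### 5.1 Validation in phases

A transaction groups its t-reads into *phases* of length $k$. It validates the t-objects of the current phase directly. For the older ones, it maintains the set $H$ of t-objects written by transactions that it has learned about during the phase. The set $H$ grows at most $N$ times in a phase. The task is to find its new elements without paying again for the known ones.

**Stamps.** Each process $q$ numbers its committed writes $1,2,\dots$, using one number for each t-object in a write set. An updating transaction has *stamp* $(q,j)$, where $j$ is the number of its last write. The values it installs are *versions* carrying that stamp. Initial versions carry $(1,0)$.

A vector $c\in\mathbb N^n$ *covers* the stamp $(q,j)$, and its transaction and versions, if $j\le c[q]$. For vectors $a$ and $u$, define
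$$\Delta(a,u)=\{X:\text{some version of }X\text{ is covered by }u\text{ but not by }a\}.$$

**Shared objects.** $\mathit{Head}[X]$ holds a value, a stamp and a lock bit. Each stamp $s$ has two kinds of write-once objects.

- $\mathit{Clk}[s]$ is a vector clock, stored in $n$ registers.
- $\mathit{Rec}[s]$ lists the stamp, clock and write set of every transaction covered by $\mathit{Clk}[s]$.

For every $q$, $\mathit{Clk}[q,0]$ is zero and $\mathit{Rec}[q,0]$ is empty.

**Algorithm 1** (code for process $q$). The vector $c$ starts at zero and persists across transactions. All sets are empty when a transaction starts. T-writes are buffered in $\mathit{Wset}$.

```
absorb((p,j)):  c[p] := max(c[p], j)
close():        c := componentwise maximum of Clk[p, c[p]] over all p
valid(S):       for each X in S, Head[X] has the stamp recorded in Rset
                and is not locked by another transaction

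read(X):
 1  if X is in Wset or Rset: return the buffered value
 2  if |New| = k: close(); base := c; Old := Rset; New := {}; H := {}
 3  (v, s, locked) := Head[X]; if locked: abort
 4  absorb(s)
 5  if not valid(New): abort
 6  if Old is nonempty:
        H := H ∪ Δ(base, Clk[s]); if H intersects Old: abort
 7  add X to New, and to Rset with (v, s); return v

tryC():
 8  lock each X in Wset with one read and one CAS;
        if any attempt fails: release the locks and abort
 9  if not valid(Rset): release the locks and abort
10  if Wset is nonempty:
        absorb the stamp in Head[X] for each X in Wset; close()
        c[q] := c[q] + |Wset|; s := (q, c[q])
        Clk[s] := c; write Rec[s]
11  for each X in Wset: Head[X] := (buffered value, s, unlocked)
12  commit
```

The record $\mathit{Rec}[s]$ consists of the transaction's own entry and the union of the records $\mathit{Rec}[p,c[p]]$, taken before $c[q]$ is raised. Section 5.3 gives two ways to carry out line 6.

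### 5.2 Proof of correctness

A transaction is *decided* once it passes line 9, and we count it as committed from then on. A vector is *closed* if it dominates the clock of every stamp that it covers. Let $\bar c$ be the vector that `close()` would compute from $c$. Three facts follow by induction on the execution.

**(F1)** *Every clock and every $\bar c$ is closed, and absorbing $s$ changes $\bar c$ to $\max\{\bar c,\mathit{Clk}[s]\}$.* A maximum of closed vectors is closed, and a new clock covers only its own stamp beyond those covered by $\bar c$. In particular, the clocks of one process increase, which gives the second assertion.

**(F2)** *A closed vector that covers a version of $X$ covers all older versions of $X$.* Each writer absorbs the stamps that it replaces.

**(F3)** *When a stamp $s$ appears in a Head, every transaction covered by $\mathit{Clk}[s]$ is decided and has written its write-once objects.* A process writes these objects before publishing the stamp. It learns stamps of other processes only from Heads and from clocks of stamps that it already knows.

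**Lemma 8.** *At line 7, $\bar c$ covers every version that the transaction has read, and no newer version of those t-objects.*

*Proof.* The first assertion follows from line 4. For the second we use induction on the t-reads. By (F1), the new $\bar c$ is the maximum of the previous one and $u=\mathit{Clk}[s]$.

Consider $X$ or a t-object in $\mathit{New}$. By (F3), every transaction covered by the new $\bar c$ was decided before the read in line 3. A decided writer of a newer version either holds the lock or has already replaced the stamp. Lines 3 and 5 exclude both possibilities.

Consider a t-object in $\mathit{Old}$. By induction, the previous $\bar c$ covers no newer version of it. Neither does $\mathit{base}$, which that vector dominates. If $u$ covers a newer version, then the t-object is in $\Delta(\mathit{base},u)$, and line 6 aborts. ∎

**Lemma 9.** *Algorithm 1 is VWC. If $n=2$, it is opaque.*

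*Proof.* Give each decided transaction a serialization point at the start of line 9, when it holds all its locks. These points respect real time and the order of versions.

Suppose that a decided transaction $T$ reads a version of $X$. The writer of that version has an earlier point. Any other writer of a newer version acquires its lock on $X$ after $T$ validates $X$ in line 9, since otherwise $T$ would see the lock or a new stamp. That writer has a later point. Hence the order is legal, and the TM is strictly serializable.

Now let $T$ be any transaction, and order its causal past by serialization points. This order extends $\to$. It is legal, because the causal past contains every transaction from which one of its members reads.

The vector $\bar c$ of a process only grows. It dominates the clocks of the versions that the process has read or written, and it is dominated by the next clock that the process writes. Following the edges of $\to$, we see that $\bar c$ covers every updating transaction in the causal past of $T$ when $T$ last executes line 7. By Lemma 8, none of them overwrites a version that $T$ read. So appending $T$ keeps the order legal. If $T$ never reaches line 7, this is immediate.

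Finally, let $n=2$ and let $T$ be undecided. If $T$ never reaches line 7, serialize it at its start. Otherwise, let $U$ have the latest point among the transactions covered by $\bar c$ when $T$ last executes line 7. Serialize $T$ just after the later of its own start and the point of $U$. This lies within the interval of $T$ and follows all transactions from which $T$ reads.

Suppose that some $U'$ overwrites a version read by $T$ and is serialized before $T$. The point of $U'$ is after the start of $T$, and hence no later than that of $U$. Both $U'$ and $U$ then belong to the other process. So $\bar c$ covers $U'$, contradicting Lemma 8. ∎

**Lemma 10.** *Algorithm 1 is progressive and weak DAP.*

*Proof.* An abort in line 3, 5, 8 or 9 is caused by a lock on, or a change to, a Head in the transaction's data set. This is the work of a concurrent transaction that writes the t-object.

For line 6, let $X\in H\cap\mathit{Old}$. The closed vector $\mathit{base}$ covers the version of $X$ that was read and, by (F2), all older ones. So a decided transaction writes a newer version. It locked $X$ after the t-read of $X$, and is therefore concurrent and conflicting.

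Only transactions with $X$ in their data set access $\mathit{Head}[X]$. By (F3), a process accesses another's write-once object only after it has been written. Hence two transactions can be poised to apply contending events only on the Head of a common t-object. ∎

### 5.3 Cost of validation

**Theorem 11.** *There is a progressive, weak DAP, VWC implementation with invisible reads and wait-free t-operations in which a read-only transaction with $m$ t-reads exchanges $O(m\cdot\min\{m,\,n+\sqrt N\})$ words with the memory. It uses base objects of unbounded size with trivial query primitives. It is opaque if $n=2$.*

*Proof.* We implement line 6 by set reconciliation. Fix a prime $P$ with $N<P\le2N$. Write $u=\mathit{Clk}[s]$ and $\Delta=\Delta(\mathit{base},u)$. Let $f(X)$ be the stamp of the oldest version of $X$ not covered by $\mathit{base}$.

By (F2), $\mathit{Rec}[s]$ and $\mathit{base}$ determine $\Delta$, as well as $f(X)$ for each $X\in\Delta$. We give $\mathit{Rec}[s]$ three trivial primitives, each taking $\mathit{base}$ as an argument:

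1. return $|\Delta|$;
2. given $d$, return $\sum_{X\in\Delta}X^t\bmod P$ for $t=1,\dots,d$;
3. given a list of elements of $\Delta$, return $f$ of each.

The reader stores $f(X)$ for every $X\in H$. By (F2), such an $X$ is in $\Delta$ exactly when $u$ covers $f(X)$. So, after reading the $n$ entries of $u$, the reader computes $\Delta\cap H$ locally.

The first primitive now gives it $d=|\Delta\setminus H|$. From the second, it obtains the first $d$ power sums of $\Delta\setminus H$ by subtraction. Since $d<P$, Newton's identities determine the polynomial $\prod_{X\in\Delta\setminus H}(z-X)$ over $\mathbb F_P$, and hence the set $\Delta\setminus H$. The third primitive supplies the new values of $f$. Line 6 thus costs $O(n+d)$ words.

Take $k=n+\lceil\sqrt N\rceil$. The first phase executes neither `close()` nor the body of line 6, and costs $O(\min\{m,k\}^2)$ words. In each later phase the numbers $d$ sum to at most $N$, so the phase costs
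$$O\big(n^2+k(k+n)+N\big)=O(k^2)$$
words. There are fewer than $m/k$ later phases, and $\mathit{tryC}$ costs $O(m)$ words. This gives the bound.

A read-only transaction applies only trivial primitives, and no t-operation waits. Lemmas 9 and 10 give the remaining properties. ∎

**Theorem 12.** *There is a word-based, progressive, weak DAP, VWC implementation from reads, writes and CAS, with invisible reads and wait-free t-operations, in which a read-only transaction with $m$ t-reads takes $O(m\cdot\min\{m,\sqrt{nN}\})$ steps. An updating transaction takes $O(n^2+|\mathit{Wset}|\log L)$ additional steps. The implementation is opaque if $n=2$.*

*Proof.* Replace the records by a write-once log for each process, extended in line 10. Entry $j$ of the log of $q$ holds the following in separate registers:

- the t-object of the $j$-th write of $q$;
- the previous position $\mathit{prev}(j)$ at which $q$ wrote that t-object, or $0$;
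- for each $t$ with $2^t\le j$, a position minimizing $\mathit{prev}$ in $(j-2^t,j]$.

Process $q$ computes an entry locally and stores it with $O(\log L)$ writes. Every interval of positions is the union of two of the stored intervals. So a minimum of $\mathit{prev}$ over an interval can be found with $O(1)$ reads inside it.

To list the positions of an interval with $\mathit{prev}(j)\le\mathit{base}[q]$, find the minimum. If it is too large, stop. Otherwise report it and recurse on both sides. This takes $O(1)$ steps, plus $O(1)$ for each position reported.

The reader keeps a vector $\mathit{seen}$, set to $\mathit{base}$ at the start of each phase. In line 6 it reads $u=\mathit{Clk}[s]$. For each $q$, it applies the procedure to $(\mathit{seen}[q],u[q]]$ and adds the reported t-objects to $H$. It then sets $\mathit{seen}:=\max\{\mathit{seen},u\}$.

The reported positions are the first occurrences of t-objects after $\mathit{base}[q]$. Hence $H=\Delta(\mathit{base},\mathit{seen})$, which is the union required by line 6. By (F3), only entries already written are read, so Lemmas 9 and 10 still apply.

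Each pair $(q,X)$ is reported at most once in a phase. With $k=n+\lceil\sqrt{nN}\rceil$, a phase after the first costs $O(n^2+k(k+n)+nN)=O(k^2)$ steps. The total is $O(m\cdot\min\{m,k\})$, as before. If $n\le N$, then $k=O(\sqrt{nN})$. If $n>N$, then $m\le\sqrt{nN}$. The bound follows in both cases. ∎

With two processes and $m=N$, Theorem 12 gives an opaque TM whose readers take $O(m^{3/2})$ steps. So the hypothesis $n\ge3$ in Theorem 6(3) is necessary. Likewise, the quadratic bound of [16] must be read as assuming enough processes: its proof treats the updaters as running on different ones.

The proof of strict serializability does not use lines 2, 5 and 6. Deleting them gives the familiar $O(m)$ bound in the first row of the table.

## 6 Related work and concluding remarks

Guerraoui and Kapałka [13] proved that validation is inherent under strict data partitioning. Kuznetsov and Ravi [16] extended this to weak DAP and weak invisible reads, and Brown and Ravi [7] proved a quadratic bound for progressive hybrid TMs. These results assume opacity. They count steps on unbounded base objects, whereas Theorem 6 counts bits and yields step bounds for word-based TMs.

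Attiya, Hillel and Milani [2] showed that DAP read-only transactions must write if they are always to succeed. Peluso et al. [21] avoided this by relaxing real-time order and serializability, and proved time and space lower bounds for the resulting TMs. Those bounds concern read-only transactions that never abort. Ours require progress only from transactions that run alone.

Imbs and Raynal [14] introduced VWC and implemented it with dependency vectors indexed by t-objects. Causal safety is the transactional form of a standard forbidden pattern of causal consistency [6]. Charron-Bost [8] bounded the dimension of vector clocks, and Attiya, Ellen and Morrison [1] bounded message sizes in causally consistent stores. A bound on the size of metadata does not say how much of it a reader must fetch, or whether it must do so repeatedly. Lemma 3 addresses those questions.

Several of our tools are standard. The counting in Lemma 3 is a fooling-set argument [15]. The estimate in Lemma 4 is a rectangle bound of the kind used for set disjointness [4, 17, 20]. Algorithm 1 uses vector clocks [11], per-process stamps as in [3], and commit-time locking as in TL2 [9]. Recovering a set difference algebraically is due to [18], and the use of power sums follows [10]. The search in Theorem 12 is the method for listing distinct elements of a range from [12, 19], with the range-minimum table of [5].

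Two gaps remain. For word-based TMs with $m>n+\sqrt N$, we know only that the amortized number of steps per t-read lies between $\Omega((n+\sqrt N)/\log N)$ and $O(\min\{m,\sqrt{nN}\})$. For weak invisible reads, our lower bound has $\sqrt{n+N}$ where the upper bound has $n+\sqrt N$. We do not know whether letting read-only transactions write when they commit makes later readers asymptotically faster.

## References

1. H. Attiya, F. Ellen, A. Morrison. Limitations of highly-available eventually-consistent data stores. *PODC*, 2015.
2. H. Attiya, E. Hillel, A. Milani. Inherent limitations on disjoint-access parallel implementations of transactional memory. *Theory Comput. Syst.*, 2011.
3. H. Avni, N. Shavit. Maintaining consistent transactional states without a global clock. *SIROCCO*, 2008.
4. L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
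5. M. Bender, M. Farach-Colton. The LCA problem revisited. *LATIN*, 2000.
6. A. Bouajjani, C. Enea, R. Guerraoui, J. Hamza. On verifying causal consistency. *POPL*, 2017.
7. T. Brown, S. Ravi. On the cost of concurrency in hybrid transactional memory. arXiv:1907.02669.
8. B. Charron-Bost. Concerning the size of logical clocks in distributed systems. *Inf. Process. Lett.*, 1991.
9. D. Dice, O. Shalev, N. Shavit. Transactional locking II. *DISC*, 2006.
10. D. Eppstein, M. Goodrich. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE Trans. Knowl. Data Eng.*, 2011.
11. C. Fidge. Timestamps in message-passing systems that preserve the partial ordering, 1988; F. Mattern. Virtual time and global states of distributed systems, 1989.
12. P. Gupta, R. Janardan, M. Smid. Further results on generalized intersection searching problems: counting, reporting, and dynamization. *J. Algorithms*, 1995.
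13. R. Guerraoui, M. Kapałka. *Principles of Transactional Memory*. Morgan & Claypool, 2010.
14. D. Imbs, M. Raynal. Virtual world consistency: a condition for STM systems (with a versatile protocol with invisible read operations). *Theor. Comput. Sci.*, 2012.
15. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
16. P. Kuznetsov, S. Ravi. Progressive transactional memory in time and space. arXiv:1502.04908, 2015.
17. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.
18. Y. Minsky, A. Trachtenberg, R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Trans. Inf. Theory*, 2003.
19. S. Muthukrishnan. Efficient algorithms for document retrieval problems. *SODA*, 2002.
20. M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011.
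21. S. Peluso, R. Palmieri, P. Romano, B. Ravindran, F. Quaglia. Disjoint-access parallelism: impossibility, possibility, and cost of transactional memory implementations. *PODC*, 2015.
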